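# Entrainment to moving and flashing bars beyond weak forcing in a neural field with synaptic depression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cortical wave can represent a moving object only if it keeps pace with it. For a neural field with synaptic depression, Shaw and Kilpatrick derived the range of trackable speeds formally and to first order in the stimulus amplitude. We give a rigorous theory for the full model at every subthreshold amplitude. The kernel is exponential, the firing rate is a Heaviside function, and the parameters obey explicit inequalities that hold for sufficiently slow depression. No solution with localized data can outrun a speed $v^*$, the Floquet exponent of an explicit $2\times2$ system. For fronts, $v^*$ is the exact upper limit of entrainment, both for persistent bars and for flashing bars whose width is a whole number of hops. For pulses, the same holds up to an error exponentially small in the synaptic recovery time. We also show that wide bars capture freely traveling waves, and we find the first-order boundary for weak flashes of any finite width. It lies strictly below the earlier prediction.

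**Keywords:** apparent motion, neural field, traveling waves, synaptic depression, entrainment

## 1 Introduction

Sensory cortex responds to localized stimuli with waves of activity that travel across its feature maps (Muller et al. 2018). In visual cortex such waves accompany apparent motion, in which a sequence of stationary flashes is seen as one moving object (Chemla et al. 2019). If the position of a wave stands for the position of an object, the wave must keep up with the stimulus. The largest speed at which it can do so is a basic prediction of any wave-based account of motion perception.

Neural fields offer a tractable setting for this question. Waves locked to steadily moving inputs have been constructed for Heaviside firing rates (Folias and Bressloff 2005) and shown to exist in scalar fields with smooth rates (Ermentrout et al. 2010). Weak transient inputs can be treated by adjoint methods (Kilpatrick and Ermentrout 2012). More recently, Parks and Kilpatrick (2026) obtained locking conditions for steadily rotating inputs to delay-coupled rings and studied their response to pulsed inputs.

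The closest work to ours is that of Shaw and Kilpatrick (2024), on a field with synaptic depression. Consider a bar of amplitude $\varepsilon$ that is lit for a time $T_{\rm on}$ in each period $T$ and hops with mean speed $v$. They predicted that a wave of natural speed $c<v$ follows the bar when

$$v-c<\varepsilon\,\frac{T_{\rm on}}{T}\,\frac cK, \tag{1}$$

where $c/K$ measures the sensitivity of the wave. The derivation is formal and first order in $\varepsilon$. It neglects the back of a pulse and assumes that the leading edge stays inside the bar. A rigorous treatment faces two obstacles: depression destroys the comparison principle, and a flash can ignite new active regions ahead of the wave.

Here we analyze the same model without these approximations. We use an exponential kernel, a Heaviside rate, the parameter conditions of Section 3.2, and bars too weak to ignite resting tissue on their own. We prove four results.

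- **A speed limit.** No solution with localized data, however many active regions it has, travels faster than an explicit Floquet exponent $v^*$ (Theorem 1).
- **Sharpness.** For persistent bars, and for flashing bars whose width is infinite or a whole number of hops, a locked front exists whenever $c<v<v^*$. For pulses, the undecided interval of speeds is exponentially short in the recovery time (Theorem 2).
- **Capture.** Sufficiently wide bars entrain every wave in an explicit class, and the lag of a captured front approaches a unique periodic function (Theorem 3).
- **A correction to Eq. (1).** For weak flashes of finite width $\Delta_x$, the factor $T_{\rm on}$ must be replaced by $-\log[1-(1-e^{-T_{\rm on}})(1-e^{-\Delta_x/c})]$. The error is $O(\varepsilon^2)$ for fronts, plus an exponentially small term for pulses (Theorem 4).

Our approach descends from interface methods (Amari 1977; Coombes and Laing 2011; Faye and Kilpatrick 2018). Exponential kernels are known to give exact local laws for an interface, in scalar fields (Thul et al. 2016) and in single-spike integrate-and-fire networks. In the latter the speed obeys a quadratic law (Zhang and Osan 2016), whose periodically modulated version was studied by Nissel et al. (2026). Our Riccati equation is an analogue of that law. The new ingredient is a pair of spatial moments whose equations hold for every solution, whether or not it has a single interface.

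## 2 Neural field model with depressing synapses

The voltage $u$ and synaptic efficacy $q$ obey (Tsodyks et al. 1998; Kilpatrick and Bressloff 2010)

$$u_t=-u+w*(qf)+I(x,t),\qquad \tau_q\,q_t=1-q-\beta qf, \tag{2}$$

with $w(x)=\frac12e^{-|x|}$, $\beta>0$ and $\tau_q>1$. For a threshold $\theta>0$, the rate $f$ equals $1$ where $u>\theta$, equals $0$ where $u<\theta$, and may take any value in $[0,1]$ where $u=\theta$. We write

$$\rho=\frac1{\tau_q},\quad \delta=\frac\beta{\tau_q},\quad \kappa=\delta(1-\rho),\quad \gamma=\frac1{1+\beta},\quad Q(s)=\gamma+(1-\gamma)e^{-(\rho+\delta)s}.$$

Thus $Q(s)$ is the efficacy of a rested site after it has fired continuously for a time $s$.

A solution is a bounded measurable triple $(u,q,f)$, with $\gamma\le q\le1$, that satisfies Eq. (2) in time-integrated form. Solutions exist for all such initial data. To see this, replace the step by Lipschitz ramps and take a weak-$*$ limit $F$ of the products $q_nf_n$. The equations are linear in $F$, the voltages converge pointwise, and $f=F/q$ has the required properties. We will not need uniqueness, since our statements about initial value problems hold for every solution.

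The stimulus is a bar of width $\Delta_x\in(0,\infty]$,

$$I(x,t)=\varepsilon\,\chi(t)\,\mathbf 1\{X(t)-\Delta_x<x\le X(t)\},\qquad t\in\mathbb R. \tag{3}$$

A *persistent* bar has $\chi\equiv1$ and $X=vt$. A *flashing* bar has $X=vT\lfloor t/T\rfloor$, and $\chi$ is the indicator of $\bigcup_n[nT,nT+T_{\rm on})$, where $0<T_{\rm on}<T$.

The input is invariant under the shifts $(x,t)\mapsto(x+vs,t+s)$, with $s\in\mathbb R$ for persistent bars and $s\in T\mathbb Z$ for flashing bars. Functions with this symmetry are called *locked*. Angle brackets denote the average over a period. For persistent bars we set $T=1$, and "periodic" means constant.

The leading edge of a solution is $a(t)=\sup\{x:u(x,t)\ge\theta\}$. The solution is *entrained* if the lag $vt-a(t)$ stays bounded as $t\to\infty$.

The voltage produced by the stimulus alone, and its peak, are

$$J(x,t)=\int_0^\infty e^{-s}I(x,t-s)\,ds,\qquad j(t)=\sup_xJ(x,t).$$

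Note that $J=0$ for $x>X(t)$, and that $j$ is periodic and Lipschitz with $j'\ge-j$. The bar is *subthreshold* if $\max j<\theta$.

We call a bar *commensurate* if it is persistent, or if it is flashing with $\Delta_x=NvT$ for some $N\in\{1,2,\dots,\infty\}$. The case $N=1$ is a sequence of abutting flashes. For these bars we will use the envelope $\hat J(x,t)=\sup_{y\ge x}J(y,t)$. It is nonincreasing in $x$, satisfies $\hat J_t\ge-\hat J$, and equals $J$ for $x>B(t)$, with $B$ identified below.

For a persistent bar, $J=\varepsilon(1-e^{-(vt-x)/v})$ inside the bar. Hence $B=vt-\Delta_x$ and $j=\varepsilon(1-e^{-\Delta_x/v})$.

For a flashing bar, let $p$ be the response to a single unit flash. It vanishes for $t\le0$, equals $1-e^{-t}$ on $[0,T_{\rm on}]$, and equals $(e^{T_{\rm on}}-1)e^{-t}$ afterwards. For $L>0$, the difference $p(t+L)-p(t)$ is positive on $(-L,s_L)$ and negative on $(s_L,\infty)$, where

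$$s_L=\log\big[1+(e^{T_{\rm on}}-1)e^{-L}\big]. \tag{4}$$

Put $x_n=nvT$. On the cell $(x_{n-1},x_n]$ we have $J=\varepsilon\sum_{k=n}^{n+N-1}p(t-kT)$. By Eq. (4), $\hat J(\cdot,t)$ jumps at $x_n$ exactly when

$$nT<t<(n+N)T+s_{NT}. \tag{5}$$

For finite $N$, the peak therefore occupies the cell $(B,B+vT]$ with $B(t)=X(t-s_{NT})-\Delta_x$, and

$$j(t)=\varepsilon\sum_{k=0}^{N-1}p(t+kT),\qquad s_{NT}\le t\le s_{NT}+T. \tag{6}$$

For $N=\infty$, Eq. (6) holds with $s_\infty=0$, and $B=-\infty$.

Finally, every commensurate bar satisfies

$$0\le j(t)-\hat J(x,t)\le\varepsilon\,e^{T-(vt-x)/v}. \tag{7}$$

For infinite width, this holds because $x$ lies inside the bar from time $x/v+T$ onward. For finite width, $\hat J$ equals either $j$ or the function $J$ of the infinitely wide bar.

## 3 Traveling Waves and Their Moments

Initial data are *localized* if $q(x,0)=1$ for large $x$ and $u(x,0)\le R(0)e^{-x}+J(x,0)$ for some $R(0)>0$. For such data define

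$$P=\frac12\int e^xqf\,dx,\qquad D=\frac12\int e^x(1-q)\,dx,\qquad R'=-R+P.$$

Since $Pe^{-x}-w*(qf)=\int_x^\infty\sinh(y-x)\,qf\,dy$, we have

$$u(x,t)\le R(t)e^{-x}+J(x,t)-\int_0^te^{s-t}\int_x^\infty\sinh(y-x)\,(qf)(y,s)\,dy\,ds. \tag{8}$$

Equality holds at every $x$ where it holds initially.

These integrals are finite. Because $w*(qf)\le1$, sites far to the right cannot fire before time $\theta/2$. By Eq. (8) the state is localized again at that time, and the argument repeats.

Now set $E=D-\delta R$ and

$$Y=P+D=\frac12\int e^x(1-q+qf)\,dx.$$

The factor $1-q+qf$ lies in $[0,1]$. It equals $1$ at active sites and $0$ at rested sites that have never fired. From $D'=-\rho D+\delta P$ we obtain

$$R'=Y-(1+\delta)R-E,\qquad E'=\kappa R-\rho E. \tag{9}$$

In the variables $r=\log R$, $z=E/R$ and $g=Y/R-1-\delta$, this reads

$$r'=g-z,\qquad z'=\kappa-(g+\rho)z+z^2. \tag{10}$$

No assumption on the shape of the active region has been made.

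### 3.1 Fronts

A front of constant speed $v$ has $Y=e^a/2$, $z=\kappa/(v+\rho)$ and $g=v+z$. The recurrent voltage $Re^{-a}$ at its edge is therefore

$$\Theta(v)=\frac{v+\rho}{2(v+1)(v+\rho+\delta)},\qquad \frac1{2\Theta(v)}=1+\delta+v+\frac{\kappa}{v+\rho}.$$

The natural speed $c$ is the largest root of $\Theta(c)=\theta$. The front sensitivity found by Shaw and Kilpatrick (2024) can be written as

$$\frac cK=\frac1{|\Theta'(c)|}=\frac{1}{2\theta^2\,[1-\kappa/(c+\rho)^2]}.$$

We use these values of $c$ and $c/K$ for pulses as well.

### 3.2 Pulses

If only the window $(a-\ell,a)$ is known to be active, then $Y\ge(1-\eta)e^a/2$ with $\eta=e^{-\ell}$. Accordingly, let $c_\eta$ be the largest root of $(1-\eta)\Theta(c_\eta)=\theta$, and put

$$z_\eta=\frac\kappa{c_\eta+\rho},\qquad g_\eta=c_\eta+z_\eta=\frac{1-\eta}{2\theta}-1-\delta.$$

The subscript $0$ refers to $\eta=0$, so $c_0=c$.

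**Standing assumption.** We fix $\ell\in(0,\infty]$ such that $c_\eta$ exists,

$$c_\eta\ge\rho,\qquad (c_\eta+\rho)^2>2\kappa, \tag{11}$$

and one of two cases holds. In the *front case*, $\ell=\infty$, $\eta=0$ and $\gamma>\theta$. In the *pulse case*, $\ell<\infty$ and

$$\int_0^\ell e^{s-\ell}\,Q\Big(\frac{s+1}{c_\eta}\Big)ds>2\theta. \tag{12}$$

Eq. (11) keeps the network away from the fold at which fast and slow fronts merge. It implies $z_0\le z_\eta<(c_\eta+\rho)/2\le c_\eta\le c$.

For fixed $\theta<1/2$ and $\beta$, Eq. (11) holds with $\ell=\infty$ for all large $\tau_q$. Eqs. (11) and (12) also hold for large $\tau_q$ with $\ell=k\tau_q$ and $k>0$ small. Indeed, $c_\eta\to1/(2\theta)-1$, and the integral is at least $(1-\eta)Q((\ell+1)/c_\eta)$, which is then close to $1$. Thus $\eta$ can be taken exponentially small in $\tau_q$.

The pulse simulations of Shaw and Kilpatrick (2024) use $\theta=0.2$, $\beta=5$ and $\tau_q=20$. Taking $\ell=4$ gives $\eta\approx0.018$, $c_\eta\approx0.972$ and $\kappa=0.2375$, and the integral in Eq. (12) is about $0.405$. These parameters are therefore covered.

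Localized data are called *admissible* if:

1. $u(x,0)=R(0)e^{-x}+J(x,0)$ for $x\ge a(0)$, and $q(x,0)=1$ for $x>a(0)$.
2. $u(x,0)>\theta$ on $(a(0)-\ell,a(0))$, and $0<z(0)\le z_\eta$.
3. In the front case, $\liminf_{x\to-\infty}u(x,0)>\theta$. In the pulse case, $q(a(0)-s,0)\ge Q(s/c_\eta)$ for $0\le s\le\ell$.

When $a(0)\ge0$, these conditions hold for the free front of speed $c$ and for every free pulse of width at least $\ell$ and speed at least $c_\eta$. An explicit example in either case is $u=\min\{\theta e^{-x},1\}$, $q=Q(\max\{-x,0\}/c)$.

## 4 Wave Response at Finite Amplitude

### 4.1 General Framework

Input enters Eq. (10) only through $g$. We first show that a larger $g$ gives a faster wave, despite the negative feedback.

**Lemma 1.** *Let $G\ge g_\eta$ be bounded and periodic. With $g=G$, the equation for $z$ has a unique periodic solution $z_G$ in $(0,z_\eta]$. The number $\Lambda[G]=\langle G-z_G\rangle$ is the larger Floquet exponent of*

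$$R'=G(t)R-E,\qquad E'=\kappa R-\rho E. \tag{13}$$

*(a) Suppose Eq. (10) holds on $[s,t]$ with $g\ge g_\eta$ and $0<z(s)\le z_\eta$. Then $z$ stays in $(0,z_\eta]$ and $r'\ge c_\eta$. With $C=1+T\sup G$,*

$$g\ge G\ \Rightarrow\ r(t)-r(s)\ge\Lambda[G](t-s)-C,$$

$$g\le G\ \Rightarrow\ r(t)-r(s)\le\Lambda[G](t-s)+C.$$

*(b) If $G^+\ge G$ is bounded and periodic, then $\langle G^+-G\rangle\le\Lambda[G^+]-\Lambda[G]\le2\langle G^+-G\rangle$.*

*Proof.* We have $z'>0$ at $z=0$ and $z'\le0$ at $z=z_\eta$. This gives invariance, the bound $r'\ge c_\eta$, and a periodic solution when $g=G$. Subtracting the two equations gives

$$(z-z_G)'=-(g+\rho-z-z_G)(z-z_G)-(g-G)z_G. \tag{14}$$

The damping coefficient is at least $\nu=c_\eta+\rho-z_\eta$, and $\nu>z_\eta$. Uniqueness of $z_G$ follows.

If $g\ge G$, then $z-z_G\le z_\eta e^{-\nu(t-s)}$. Integrating $r'=g-z$ proves the first implication in (a), and the second is symmetric. For (b), Eq. (14) gives $z_{G^+}\le z_G$, and averaging it gives $\nu\langle z_G-z_{G^+}\rangle\le z_\eta\langle G^+-G\rangle$.

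The solution $z_G$ corresponds to a Floquet solution of Eq. (13) with exponent $\Lambda[G]\ge c_\eta$. By the trace formula, the other exponent is $\langle z_G\rangle-\rho<c_\eta$. ∎

The critical speeds of a subthreshold bar are

$$v_\eta^*=\Lambda[G_\eta],\qquad G_\eta(t)=\frac{1-\eta}{2(\theta-j(t))}-1-\delta,\qquad v^*=v_0^*. \tag{15}$$

By Lemma 1(b),

$$0\le v^*-v_\eta^*\le\eta\,\big\langle(\theta-j)^{-1}\big\rangle. \tag{16}$$

Eq. (9) also gives an exact counterpart of the wave response function. For any $v>0$, the combination $V=R-E/(v+\rho)$ satisfies

$$V'=vV+\Big(g-v-\frac\kappa{v+\rho}\Big)R. \tag{17}$$

With $v=c$, the quantity $\log V$ is a phase that advances at exactly the rate $c$ whenever $g=g_0$.

### 4.2 Persistence of the Active Region

To bound $g$ from below, we must show that the tissue behind the edge stays active. The next lemma allows an uncertainty $\zeta$ in the position of the edge, which will accommodate ignition ahead of the wave. We say that a site has *fired* once $u\ge\theta$ there.

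**Lemma 2.** *There is $\zeta_0>0$ with the following property. Take a solution with admissible data, a number $\zeta\in[0,\zeta_0]$, and a continuous nondecreasing function $m$ on $[0,t_2)$ with $m(0)=a(0)$. Suppose that:*

*(P1) No site beyond $m(t)+\zeta$ has fired by time $t$, and $R(t)\le\theta e^{m(t)+\zeta}$.*

*(P2) If $t_x<t_2$ is the last time at which $m=x$, then $u(x,t_x)\ge\theta$.*

*Then $u>\theta$ on $W(t)=(m(t)-\ell,m(t))$ for all $t<t_2$. Moreover, $g\ge g_{\tilde\eta}$ and $0<z\le z_{\tilde\eta}$, where $1-\tilde\eta=(1-\eta)e^{-\zeta}$.*

*Proof.* Write $\tilde c=c_{\tilde\eta}$, and let $\sigma_W=w*(q\mathbf 1_W)$ be the input supplied by an active window.

*Step 1: an active window sustains itself.* Suppose $f=1$ on $W$ up to some time. Then $Y\ge(1-\eta)e^m/2$, so (P1) gives $g\ge g_{\tilde\eta}$. As in Lemma 1, $0<z\le z_{\tilde\eta}$ and $R'\ge\tilde cR$. Also,

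$$R'+R=Y-(\delta+z)R\ge\theta(1+\tilde c)\,e^{m+\zeta}. \tag{18}$$

Since $1-e^{-1/\tilde c}\ge1/(1+\tilde c)$, integration gives $R(s+1/\tilde c)\ge\theta e^{m(s)+\zeta}$. Combining this with $R'\ge\tilde cR$ and (P1), we find

$$m(t)-m(s)\ge\tilde c\,(t-s)-1. \tag{19}$$

This bound is trivial when $t-s\le1/\tilde c$.

In the pulse case, a site $x>a(0)+\zeta$ is rested until $m$ reaches $x-\zeta$. The remaining sites of $W$ are covered by condition 3 of admissibility. Since $q_t\ge\rho(1-q)-\delta q$, Eq. (19) gives for both kinds of site

$$q(m(t)-s,t)\ge Q\big((s+1+\zeta)/\tilde c\big),\qquad 0<s<\ell.$$

This lower bound is a positive superposition of indicators of intervals $(m-s,m)$. Over $\overline W$, the input from each such interval is smallest at $m-\ell$. Hence

$$\sigma_W\ge\frac12\int_0^\ell e^{s-\ell}Q\big((s+1+\zeta)/\tilde c\big)\,ds\quad\text{on }\overline W,$$

and the right side exceeds $\theta$ for small $\zeta$ by Eq. (12).

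In the front case,

$$\sigma_W(m)\ge\tfrac12-De^{-m}=\tfrac12-(\delta+z)Re^{-m}\ge\theta(1+\tilde c).$$

For $x,y\le m$ we have $w(x-y)\ge e^{x-m}w(m-y)$. Together with $q\ge\gamma$, this gives $\sigma_W(x)\ge e^{x-m}\sigma_W(m)+\gamma(1-e^{x-m})$.

In both cases, therefore, $\sigma_W\ge\theta_1$ on $\overline W$ for a constant $\theta_1>\theta$.

*Step 2: continuation.* Let $t_1\le t_2$ be maximal such that $u>\theta$ on $W(t)$ for all $t<t_1$, and suppose $t_1<t_2$. The bound $\sigma_W\ge\theta_1$ holds at $t_1$, by continuity or, if $t_1=0$, by admissibility.

Each site of $W(t_1)$ either started above threshold or entered the window with $u\ge\theta$. It has obeyed $u_t\ge\theta_1-u$ since then. Thus $u(\cdot,t_1)>\theta$ on $W(t_1)$, with a uniform margin near $-\infty$ in the front case.

Both $u$ and $q$ are Lipschitz in $t$, uniformly in $x$. So the measure of the part of $W(t_1)$ where $u(\cdot,t)\le\theta$ tends to zero as $t\downarrow t_1$. Since $m$ is continuous and $\sigma_W$ is Lipschitz in $x$, it follows that $w*(qf)>\theta$ on $\overline{W(t)}$ for a short time after $t_1$. By (P2), $u>\theta$ on $W(t)$ during that time, which contradicts maximality. ∎

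### 4.3 A Speed Limit for All Solutions

A general solution may ignite islands, let them die, and use the pause to replenish its synapses. We now show that none of this allows it to beat $v^*$.

**Theorem 1.** *Under the standing assumption, for any subthreshold bar and any solution with localized data, there is $C$ such that $a(t)\le v^*t+C$ for all $t\ge0$.*

*Proof.* Put

$$h=\frac1{2(\theta-j)},\qquad k=G_0-g_0=\frac{j}{2\theta(\theta-j)},\qquad \mu=\frac1{c+\rho}.$$

By Eq. (8), every site with $u\ge\theta$ satisfies $e^x\le2hR$. Enlarge $R(0)$ so that initially depleted sites satisfy this bound too. Then $Y\le Z$, where $Z(t)=\max_{s\le t}h(s)R(s)$. Define the locally Lipschitz functions

$$S=Z/h\ge R,\qquad U=S-\mu E.$$

At almost every time when $S=R$, we have $S'=R'$ and $g\le G_0$. Eq. (17) with $v=c$ then gives $U'\le cU+kS$.

When $S>R$, the function $Z$ is locally constant. Using $j'\ge-j$ and $2\theta<1$, we get

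$$S'=-\frac{j'S}{\theta-j}\le\frac{jS}{\theta-j}\le kS.$$

Since $E'\ge-\rho E$, it follows that $U'\le\mu\rho E+kS$.

Thus, almost everywhere,

$$U'\le\max\{cU,\mu\rho E\}+k\,(U+\mu E),\qquad E'\le\kappa(U+\mu E)-\rho E. \tag{20}$$

The right sides are Lipschitz, and each is nondecreasing in the other variable. The system (20) therefore has a comparison principle, although Eq. (2) does not.

Let $(\bar R,\bar E)$ be a positive Floquet solution of Eq. (13) with $G=G_0$ and exponent $v^*$, and put $\bar U=\bar R-\mu\bar E$. Lemma 1 with $\eta=0$ gives $0<\bar E/\bar R\le z_0\le c$. Hence $\bar U>0$ and

$$c\bar U-\mu\rho\bar E=c\bar R-\bar E\ge0.$$

So $(\bar U,\bar E)$ satisfies Eq. (20) with equality. Scale it to dominate $(U,E)$ at $t=0$. Gronwall's inequality for $(U-\bar U)_++(E-\bar E)_+$ shows that it dominates at all later times. Therefore $R\le S\le\bar R\le Ce^{v^*t}$, and $e^a\le2hR$ completes the proof. ∎

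## 5 Entrainment to Moving and Flashing Bars

### 5.1 Dynamics of the Leading Edge

Consider a commensurate subthreshold bar. The function $\bar u=e^{r-x}+\hat J(x,t)$ is strictly decreasing in $x$. It crosses $\theta$ at a single point $a=A(r,t)$, characterized by

$$\theta-\hat J(a^-,t)\le e^{r-a}\le\theta-\hat J(a^+,t). \tag{21}$$

It follows that $A$ is continuous and nondecreasing in $r$, while $A-r$ is bounded and nonincreasing in $r$. We close Eq. (10) by setting

$$g=\tfrac12\vartheta(t)\,e^{A(r,t)-r}-1-\delta,\qquad 1-\eta\le\vartheta\le1. \tag{22}$$

The measurable factor $\vartheta$ represents the unknown activity behind the window. For fronts, $\vartheta\equiv1$. Note that $g\ge g_\eta$ always.

**Lemma 3.** *Let $c<v<v_\eta^*$. Consider solutions of Eqs. (10) and (22) with $0<z\le z_\eta$, and write $a=A(r,t)$ and $\lambda=vt-a$.*

*(a) The edge $a$ is nondecreasing. If $a(s)=a(t)$ for some $s<t$, then $\hat J(\cdot,t)$ jumps at $a(t)$.*

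*(b) There is $C$, depending only on the network, $\varepsilon$, $T$ and $\max j$, such that*

$$\min\{\lambda(0),0\}-C\le\lambda(t)\le\max\{\lambda(0),\lambda_1\}+C,\qquad \lambda_1=v\log\frac{C}{v_\eta^*-v}>0.$$

*(c) If $\vartheta$ is periodic, exactly one solution has $(r-vt,z)$ periodic. It is stable and attracts all the others. Its lag is bounded independently of $\vartheta$, and $\inf_t(a-B)>0$.*

*Proof.* (a) As in Eq. (18), $R'+R\ge\theta(1+c_\eta)e^a$. Hence $\bar u_t\ge\theta(1+c_\eta)-\bar u$ for $x\le a$. A site $x<a(s)$ thus satisfies

$$\bar u(x,t)\ge\theta+\theta c_\eta(1-e^{s-t})\qquad(t>s),$$

which proves both claims.

(b) While $\lambda<0$ we have $g\le g_0$, and $\Lambda[g_0]=c<v$. While $\lambda>\lambda_1$, Eqs. (7) and (21) give

$$g\ge\max\{g_\eta,\;G_\eta-C_1e^{-\lambda_1/v}\}.$$

By Lemma 1(b), the right side has exponent greater than $v$ once $C$ is large. Apply Lemma 1(a) on each excursion of $\lambda$ from $[0,\lambda_1]$, and recall that $a-r$ is bounded.

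(c) *Contraction.* For two solutions put $\xi=r_1-r_2$ and $\omega=\log z_2-\log z_1$. The function $g$ is Lipschitz and nonincreasing in $r$, and $(\log z)'=\kappa/z-\rho-r'$. Therefore

$$\xi'=-d\,\xi+b_1\omega,\qquad \omega'=\xi'-b_2\omega,$$

with coefficients $d\ge0$, $0\le b_1\le z_\eta$ and $b_2\ge\kappa/z_\eta=c_\eta+\rho$. The terms containing $d$ cancel in the estimate

$$(|\xi|+|\omega|)'\le-(c_\eta+\rho-2z_\eta)|\omega|. \tag{23}$$

The constant in parentheses on the right is positive by Eq. (11).

*Convergence.* We use LaSalle's argument to show that $|\xi|+|\omega|\to0$. Orbits are precompact in the moving frame, by (b) and because $z'>0$ uniformly near $z=0$. If the limit were positive, shifts by whole periods would produce a limiting pair of solutions at constant positive distance.

By Eq. (23), this pair has $\omega\equiv0$ and $\xi$ constant, say $\xi>0$. Then $g_1=g_2$ and $a_1-a_2=\xi$. By Eq. (21), $\hat J(\cdot,t)$ is constant on $(a_2,a_1)$ at every time. We claim that this constant is either $0$ for all large $t$, or $j(t)$ for all large $t$.

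For a persistent bar the claim follows from continuity, since $\hat J$ is strictly decreasing inside the bar. For a flashing bar, let $t_n$ be the first time at which $(a_1+a_2)/2$ reaches $x_n$. By Eq. (5), either $t_n\le nT$ or $t_n\ge(n+N)T+s_{NT}$. The second alternative for $n$ rules out the first for $n+1$, so one alternative holds for all large $n$. The first keeps the midpoint at or ahead of $X(t)$, and the second keeps it behind $B(t)+vT$. This proves the claim.

Consequently, either $g_1\le g_0$ or $g_2\ge G_\eta$ for all large $t$. The mean speed is then at most $c$ or at least $v_\eta^*$, and both possibilities contradict (b).

*The periodic solution.* Compare a solution with its own shift by one period. Their distance tends to zero, so every limit point of the period map is a fixed point. Uniqueness, attraction and stability follow from the preceding steps. For a persistent bar the system is autonomous in the moving frame, so uniqueness makes this solution an equilibrium.

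The periodic lag must meet $[0,\lambda_1]$, since otherwise the mean speed would differ from $v$. Part (b) therefore bounds it uniformly in $\vartheta$.

*Position relative to $B$.* Only finite widths need discussion. For a persistent bar, $a\le B$ would give $g\ge G_\eta$ and hence $v\ge v_\eta^*$.

For a flashing bar, $B$ is constant on $[t_0,t_0+T)$, where $t_0=s_{NT}$. Suppose $a(t_0)\le B(t_0)$. Then $a(t_0+T)\le B(t_0)+vT$, and $\hat J(\cdot,t_0+T)$ has no jump at $B(t_0)+vT$. By (a), $a<B+vT$ throughout $[t_0,t_0+T)$. Again $g\ge G_\eta$, which is impossible. Hence $a-B\ge a(t_0)-B(t_0)>0$. ∎

### 5.2 The Entrainment Boundary

The last assertion of Lemma 3 says that the periodic edge stays where the envelope equals the true input. This lets us return to the full field.

**Theorem 2.** *Under the standing assumption, let the bar be subthreshold with $v>c$.*

*(a) If $v>v^*$, no solution with localized data is entrained.*

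*(b) If the bar is commensurate and $v<v_\eta^*$, then Eq. (2) has a locked solution with localized data. Its edge $a(t)$ is continuous and nondecreasing, and $u>\theta$ on $(a(t)-\ell,a(t))$.*

*For commensurate bars, the boundary in the front case is therefore exactly $v=v^*$. In the pulse case, only the interval $[v_\eta^*,v^*]$ is left undecided, and its length is bounded by Eq. (16).*

*Proof.* Part (a) follows from Theorem 1.

For (b) we use the theorem of Fan (1952) and Glicksberg (1952). It states that a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point, provided its graph is closed and its values are nonempty and convex.

*The map.* Let $\mathcal K$ consist of the pairs $(\vartheta,F)$ with $\vartheta:\mathbb R\to[1-\eta,1]$ periodic and $F:\mathbb R^2\to[0,1]$ locked. This set is convex, and it is compact and metrizable in the weak-$*$ topology. Given such a pair, let $a(t)$ be the edge from Lemma 3(c), and put

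$$u=J+\int_0^\infty e^{-s}(w*F)(x,t-s)\,ds.$$

For a locked function $F_1$, write $q=1-\delta\int_0^\infty e^{-\rho s}F_1(x,t-s)\,ds$. We assign to $(\vartheta,F)$ all pairs $(\vartheta_1,F_1)$ that satisfy the following conditions almost everywhere:

- $0\le F_1\le q$, with $F_1=0$ for $x>a$ and $F_1=q$ for $a-\ell<x<a$.
- For $x<a-\ell$, $F_1=q$ where $u>\theta$ and $F_1=0$ where $u<\theta$.
- $\vartheta_1=e^{-a}\int e^x(1-q+F_1)\,dx$.

The assigned set is convex. It lies in $\mathcal K$, because $a$ is nondecreasing and so $q=1$ ahead of it. To see that it is nonempty, choose a locked $f\in\{0,1\}$ by the same rules, take the bounded solution $q$ of the depression equation, and put $F_1=qf$.

*Closed graph.* Let $(\vartheta_n,F_n)\to(\vartheta,F)$. Then $u_n\to u$ pointwise. The periodic solutions from Lemma 3(c) are uniformly bounded and uniformly Lipschitz in the moving frame, with $z$ bounded away from zero. Their equations are affine in $\vartheta$, so every limit solves the system for $\vartheta$. Uniqueness gives $a_n\to a$ uniformly. Each condition above then passes to weak-$*$ limits.

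*Verification.* Take a fixed point and put $f=F/q$. Form its moments, with $R=\int_0^\infty e^{-s}P(t-s)\,ds$. Both $(R,E)$ and the pair $(e^r,ze^r)$ from Lemma 3(c) solve Eq. (9) with $Y=\vartheta e^a/2$, and both vanish as $t\to-\infty$. The homogeneous system has eigenvalues $-1$ and $-\rho-\delta$, so the two pairs coincide.

For $x\ge a(t)$ we therefore have $u=e^{r-x}+J$, and this equals $\bar u$ because $a>B$. Thus $u<\theta$ ahead of the edge, and every site enters the window with $u\ge\theta$. Step 1 of Lemma 2 applies with $m=a$ and $\zeta=0$, since every site is rested until the edge reaches it. It gives $u_t\ge\theta_1-u$ in the window, so $u>\theta$ there. Behind the window, $f$ is consistent with $u$ by construction. Hence $(u,q,f)$ solves Eq. (2). ∎

For persistent bars $j$ is constant, and the condition $v<v^*$ becomes

$$\varepsilon\big(1-e^{-\Delta_x/v}\big)>\theta-\Theta(v). \tag{24}$$

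For fronts, the sufficiency of Eq. (24) can also be obtained by the classical threshold construction (Folias and Bressloff 2005). Theorem 2(a) adds that no solution, steady or otherwise, keeps up when the reverse strict inequality holds.

For flashing bars with fixed $N$, the function $j$ in Eq. (6) does not depend on $v$. Eqs. (6), (13) and (15) thus give the critical speed directly. Averaging $V'/V$ in Eq. (17), with $v=c$, along the Floquet solution yields

$$v^*=c+\frac cK\langle j\rangle+O(\varepsilon^2).$$

For $N=\infty$ we have $\langle j\rangle=\varepsilon T_{\rm on}/T$, so Eq. (1) is the tangent at $\varepsilon=0$ to the boundary for infinitely wide bars.

At larger amplitudes the boundary is far from linear. Lemma 1(b) gives $v_\eta^*\ge c_\eta+\langle G_\eta-g_\eta\rangle$. Since $j$ is Lipschitz, this lower bound diverges as $\max j\uparrow\theta$. Subthreshold flashes can therefore entrain waves at arbitrarily high speeds.

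### 5.3 Capture of Fronts and Pulses

We next ask when a wave that is not initially locked becomes entrained.

**Theorem 3.** *Under the standing assumption, let $v>c$. Every solution with admissible data is entrained in each of the following cases.*

*(a) The edge starts at $a(0)\ge0$, the corresponding bar of infinite width is subthreshold, and*

$$v<v_\eta^\infty-Ce^{-\Delta_x/v}.$$

*Here $v_\eta^\infty$ is the speed $v_\eta^*$ of the infinitely wide bar, and $C$ is independent of $v$ and $\Delta_x$. The bar need not be commensurate.*

*(b) The edge starts at $a(0)\ge0$, the bar is persistent, subthreshold and of finite width, and*

$$\varepsilon\big(1-e^{-(\Delta_x-\log2)/v}\big)\ge\theta-(1-\eta)\Theta(v). \tag{25}$$

*(c) We are in the front case, the bar is commensurate and subthreshold, $v<v^*$, and $(r(0),z(0))$ is sufficiently close to its value on the periodic solution of Lemma 3(c).*

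*In the front case, the lag moreover approaches a periodic function that does not depend on the data.*

*Proof.* In case (a), let $\hat J$ belong to the infinitely wide bar and replace $B$ by $X-\Delta_x$. In the other cases, keep $\hat J$ and $B$ as before. In every case $J\le\hat J$, with equality for $x>B$.

Put $m(t)=\max_{s\le t}A(r(s),s)$. Admissibility gives $m(0)=a(0)>B(0)$. Let $t_2$ be the first time at which $m\le B$.

On $[0,t_2)$, Eqs. (8) and (21) give (P1) with $\zeta=0$. To check (P2), note that there are times $s\downarrow t_x$ with $A(r(s),s)>x$, so $\bar u(x,t_x)\ge\theta$. No site beyond $x$ has fired by then, and $x>B(t_x)$. Hence $u(x,t_x)=\bar u(x,t_x)$.

Lemma 2 now gives $u>\theta$ on $(m-\ell,m)$. Since $u\le\bar u$, we obtain $a=m=A(r,t)$, and $\vartheta=2Ye^{-a}$ lies in $[1-\eta,1]$. So $(r,z)$ solves Eqs. (10) and (22) up to time $t_2$. It remains to show that $t_2=\infty$.

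In case (a), Lemma 3(b) keeps the lag below $\Delta_x$ if the constant in the theorem is large enough. In case (c), the conclusion follows from stability and from $\inf(a-B)>0$ in Lemma 3(c).

In case (b), Eq. (25) forces $\Delta_x>\log2$. It also gives $g\ge v+\kappa/(v+\rho)$ whenever the lag is at least $\Delta_x-\log2$. During such an excursion, Eq. (17) gives $V'\ge vV$, while $R/2<V<R$. Thus $r-vt$ falls by less than $\log2$. Since $a-vt$ is a nondecreasing $1$-Lipschitz function of $r-vt$, the lag stays below $\Delta_x$.

Lemma 3(b) now gives entrainment. In the front case $\vartheta\equiv1$, and Lemma 3(c) gives convergence. ∎

These results can be compared with Figure 5 of Shaw and Kilpatrick (2024). There a pulse driven with $\varepsilon=0.1$ and $\Delta_x=10$ is entrained at $v=3.3$ and lost at $v=3.5$. First-order theory places the boundary near $c+\varepsilon c/K\approx2.6$.

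With $\ell=4$ and $v=3.3$, the two sides of Eq. (25) are about $0.0940$ and $0.0938$. Every admissible wave with $a(0)\ge0$ is therefore captured. At $v=3.5$, the two sides of Eq. (24) are about $0.0943$ and $0.0962$, so no solution with localized data is entrained. Both conclusions agree with the simulations.

### 5.4 Weak Flashes of Arbitrary Width

Bars that are not commensurate can ignite islands ahead of an entrained wave. For weak flashes these islands stay close to the edge, and we can still find the boundary to first order.

**Theorem 4.** *Under the standing assumption, consider a flashing bar of any finite width, and set*

$$M=-\log\Big[1-\big(1-e^{-T_{\rm on}}\big)\big(1-e^{-\Delta_x/c}\big)\Big].$$

*There are $\varepsilon_0,C>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$ and $v>c$. Any solution with admissible data, $a(0)\ge0$ and $z(0)\ge z_0$ is entrained if*

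$$v-c<\varepsilon\,\frac MT\,\frac cK-C(\varepsilon^2+\eta),$$

*and is not entrained if*

$$v-c>\varepsilon\,\frac MT\,\frac cK+C(\varepsilon^2+\eta).$$

*The constants depend only on $\theta$, $T$, $T_{\rm on}$, $\Delta_x$ and a positive lower bound for $c_\eta$. In the pulse case, $\varepsilon_0$ also depends on the margin in Eq. (12).*

Free traveling waves satisfy $z(0)\ge z_0$, because Theorem 1 with $\varepsilon=0$ bounds their speed by $c$.

*Proof.* By Theorem 1 and Lemma 1(b), we may assume $v-c=O(\varepsilon)$. Put $b=r-\log\theta$, so that $b(0)=a(0)$, and define

$$m(t)=\max\Big\{a(0),\ \max_{s\le t}b(s)-\varepsilon\Big\},\qquad \zeta=\varepsilon+\log\frac{\theta}{\theta-\varepsilon}=O(\varepsilon).$$

*The window stays active.* Since $J\le\varepsilon$, Eq. (8) gives (P1). At time $t_x$ we have $b=x+\varepsilon$, and equality in Eq. (8) gives

$$u(x,t_x)\ge\theta e^\varepsilon-(\cosh\zeta-1)>\theta.$$

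So Lemma 2 applies for small $\varepsilon$. Its constant $\zeta_0$ has the stated uniformity, because $c_\eta-c_{\tilde\eta}=O(\zeta)$ and $|sQ'(s)|\le1$. We obtain $b'\ge c_{\tilde\eta}>0$, $\;b-\varepsilon\le m\le b$ and $|a-b|\le\zeta$.

*Estimating $g$.* Let $J_-(t)$ and $J_+(t)$ be the infimum and supremum of $J(\cdot,t)$ on $[m,m+\zeta]$. On this interval, $u\ge Re^{-x}+J_--O(\varepsilon^2)$.

Conversely, a site that has fired had $Re^{-x}+J\ge\theta$ at that moment. It keeps this property, since the time derivative of the left side is thereafter at least $c_{\tilde\eta}(\theta-\varepsilon)-\varepsilon>0$. These two facts give

$$\frac{1}{\theta-J_-+C\varepsilon^2}-\frac\eta\theta\le\frac{2Y}{R}\le\frac1{\theta-J_+}. \tag{26}$$

Write $\alpha=\varepsilon+\eta$. Eq. (26) gives $g-g_0=O(\alpha)$. Since $z(0)-z_0=O(\eta)$, Eq. (14) gives $z-z_0=O(\alpha)$ at all times.

*The phase map.* By Eq. (17), the phase

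$$\phi=b+\log\frac{c+\rho-z}{c+\rho-z_0}=b+O(\alpha)$$

satisfies

$$\phi'=c+\frac{g-g_0}{1-z/(c+\rho)}.$$

Let $\xi_n=\phi(nT)-vnT$. During the $n$th period, $b(t)=vt+\xi_n+O(\alpha)$. The function $J(\cdot,t)$ is constant between consecutive points of the set $\{x_k,\ x_k-\Delta_x:k\in\mathbb Z\}$. Hence $J_\pm(t)=J(vt+\xi_n,t)$, except during a time $O(\alpha)$ in each period. Integrating the equation for $\phi$ and using Eq. (26), we obtain

$$\xi_{n+1}=\xi_n-(v-c)T+\varepsilon\frac cK\Psi(\xi_n)+O(\varepsilon^2+\eta), \tag{27}$$

uniformly in $n$, where

$$\Psi(\xi)=\frac1\varepsilon\int_0^TJ(vt+\xi,t)\,dt=\int_{-(\xi+\Delta_x)/v}^{-\xi/v}p(s)\,ds.$$

Let $L=\Delta_x/v$. By Eq. (4), $\Psi$ is largest when the interval of integration is $[s_L,s_L+L]$, which occurs at some $\xi_*<0$. The function $p$ takes equal values at these endpoints, and $p=\mathbf 1_{[0,T_{\rm on}]}-p'$. Therefore

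$$\max\Psi=T_{\rm on}-s_L=M+O(\varepsilon).$$

*Conclusion.* Under the second inequality of the theorem, Eq. (27) forces $\xi_n\to-\infty$.

Now assume the first inequality. Choose $C_2$ so that $|\xi_{n+1}-\xi_n|\le C_2\alpha$ and $\xi_0\ge-C_2\alpha$. Since $\Psi$ is Lipschitz, a large enough $C$ ensures $\xi_{n+1}\ge\xi_n$ whenever $\xi_n\in[\xi_*-C_2\alpha,\xi_*]$. By induction, $\xi_n\ge\xi_*-C_2\alpha$ for all $n$.

Finally, $J_+=0$ whenever $b>vt+\zeta$, and then $\phi'\le c<v$. The lag is thus bounded on both sides. ∎

For every finite width, $M<T_{\rm on}$. Eq. (1) therefore overestimates the range of entrainment of fronts already at first order in $\varepsilon$. For $T_{\rm on}=0.5$, $\Delta_x=1$ and $c\approx1.03$, we find $M\approx0.28$. The discrepancy vanishes exponentially as the bar widens, which is consistent with the good fit that Shaw and Kilpatrick (2024) report for $\Delta_x=10$.

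## 6 Discussion

We have found the largest speed at which a subthreshold commensurate bar can entrain a front in a neural field with synaptic depression. For pulses, we have located it up to an exponentially small error. The stimulus matters only through the peak $j(t)$ of the voltage it would produce on its own. No solution outruns the front that receives this peak everywhere, and commensurate bars sustain locked fronts at every speed between $c$ and that limit.

Two predictions differ qualitatively from Eq. (1). First, for bars that span a fixed number of hops, the trackable speed grows without bound as the input approaches ignition. Second, for weak flashes, the duration $T_{\rm on}$ and the crossing time $\Delta_x/c$ enter the boundary symmetrically. Lengthening a flash brings little benefit once it outlasts the time the wave needs to cross the bar. Both predictions could be examined by varying contrast, duration and width separately in apparent motion experiments.

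Several questions remain open:

- We have not treated the borderline speed $v=v^*$, or stimuli slower than the wave.
- For strong, narrow flashes that are not commensurate, we have only the upper bound of Theorem 1.
- For pulses, we prove the existence of locked solutions and bounded lag after capture. We do not prove convergence or describe the activity behind the window.
- Our stability statements for fronts concern admissible data only.

The moment equations also rely on the exponential kernel and the Heaviside rate. Sums of exponentials lead to larger moment systems, and it would be useful to know when these admit a comparison argument like Eq. (20).
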